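# Nonparametric curve estimation with missing data: optimal exponential bounds and minimax rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $Eg(Z)$, uniformly over a class of functions $g$, when part of $Z$ is missing at random. Let the always observed part have dimension $d$, and let $s$ and $\beta$ be the smoothness of the regression functions and of the selection probability. For smooth covariate densities we construct estimators whose uniform deviations obey exponential bounds with exponent $\min\{n\varepsilon^2,n^2\varepsilon^{2+d/(s+\beta)}\}$, and we show that this exponent is optimal. For classes with entropy of order $\varepsilon^{-\alpha}$, $\alpha\neq2$, the worst-case minimax rate is shown to be $n^{-1/\bar\alpha}+n^{-2(s+\beta)/(d+2\beta+\bar\alpha s)}$, where $\bar\alpha=\max(2,\alpha)$. This can be polynomially slower than both the complete-data rate and the rate for a single mean. The results sharpen the bounds of Mojirsheibani (2007), and are applied to distribution functions and least-squares regression.

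*Keywords:* Missing at random; Empirical process; Exponential bound; Chaining; Minimax rate

## 1. Introduction

Many curve estimators are built from estimates of a whole family of expectations, and their accuracy is governed by the largest error in the family. For data missing at random, Mojirsheibani (2007) obtained exponential bounds and rates of convergence for this error by kernel imputation, extending a method of Cheng and Chu (1996). His results leave open how small the error can be made.

This paper answers that question. We first give an exponential inequality with the optimal exponent, valid at every sample size. We then find the minimax rate under a polynomial entropy condition, apart from a logarithmic factor at one boundary value. The rate contains a term that depends jointly on the size of the class and on the smoothness of the nuisance functions.

Let $Z=(X,Y)$, where $X\in[0,1]^d$ is always recorded and $Y\in\mathbb R^p$ is recorded only when an indicator $\delta$ equals one. The data are $n\ge2$ independent copies of $(X,\delta Y,\delta)$. The missing at random assumption is $P(\delta=1\mid X,Y)=\pi(X)$. Write $f$ for the density of $X$, and put
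$$q=f\pi,\qquad \phi_g(x)=f(x)E[\delta g(Z)\mid X=x].$$
Given a class $\mathcal G$ of functions with $\|g\|_\infty\le1$, the parameter is
$$V(g)=Eg(Z)=\int \frac{f\phi_g}{q},\qquad g\in\mathcal G, \tag{1}$$
and the loss is $\|\widehat V-V\|_{\mathcal G}=\sup_{g\in\mathcal G}|\widehat V(g)-V(g)|$.

Let $\mathcal N_\infty(x,\mathcal G)$ be the least number of closed sup-norm balls of radius $x$, centered in $\mathcal G$, that cover $\mathcal G$. Define $\mathcal N_{1,n}(x,\mathcal G)$ in the same way for the seminorm $\|g\|_{1,n}=n^{-1}\sum_{i\le n}\delta_i|g(Z_i)|$. Rates will be stated under the condition that, for some $\alpha,M>0$,
$$\log\mathcal N_\infty(x,\mathcal G)\le Mx^{-\alpha},\qquad 0<x\le1. \tag{2}$$

Theorems 1.2 and 2.2 of Mojirsheibani (2007) bound $P\{\|\widehat V-V\|_{\mathcal G}>\varepsilon\}$ for $n>n_0(\varepsilon)$, with an exponent of order at most $nh^d\varepsilon^2$. The proofs need the bandwidth $h$ to be $O(\varepsilon)$, so the exponent is $O(n\varepsilon^{d+2})$. Under (2), the rates in his Theorem 1.3 are no faster than $(\log n/n)^{1/(d+2+\alpha)}$. The factor $h^d$ persists in later bounds of this type (Mojirsheibani et al., 2022).

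For a single $g$ much more is known. Robins et al. (2008, 2009, 2017) found the minimax rate $n^{-1/2}+n^{-2(s+\beta)/(d+2s+2\beta)}$ by means of higher-order influence functions, allowing $q$ to be rougher than we do. Liu et al. (2021) studied adaptation. Recent work on whole distributions, such as Luedtke and Fukumizu (2025) and Hirata et al. (2026), uses first-order corrections, and recovers complete-data rates when the nuisance errors are small enough. We know of no earlier determination of the uniform minimax rate under (2), or of the optimal tail exponent, that covers low smoothness.

For $a>0$ put $k=\lceil a\rceil-1$. Let $\Sigma(a,L)$ consist of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, those of order $k$ being $(a-k)$-Hölder with constant $L$. Let $\Sigma(0,L)$ consist of all measurable functions bounded by $L$. Fix $\beta>0$, $s\ge0$, $L\ge2$ and $0<\kappa\le1/2$. We write $\mathcal P(\mathcal G)$ for the set of missing at random laws that satisfy the following conditions.

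**(F)** $f\in\Sigma(\beta,L)$.

**(Q)** $q\ge\kappa$ and $q\in\Sigma(s\vee\beta,L)$.

**(V)** $\phi_g\in\Sigma(s,L)$ for every $g\in\mathcal G$.

The conditions of Mojirsheibani (2007) give the case $s=\beta=1$. Here we take his compact support to be the cube, and apply his differentiability condition also to $g\equiv1$, as his proofs do. When $s=0$, condition (V) holds automatically.

Put $\gamma=s+\beta$, $\bar\alpha=2\vee\alpha$, and
$$\Psi_n(\varepsilon)=\min\{n\varepsilon^2,\ n^2\varepsilon^{2+d/\gamma}\},\qquad r_n=n^{-1/\bar\alpha}+n^{-2\gamma/(d+2\beta+\bar\alpha s)}.$$
The positive constants $c,C$ may change from line to line. They depend only on $d,s,\beta,L,\kappa$, and on $\alpha,M$ when these occur in the hypotheses.

**Theorem 1.1.** *For every class $\mathcal G$ there is an estimator $\widehat V_n$ such that, for all $P\in\mathcal P(\mathcal G)$, $n\ge2$ and $\varepsilon>0$,*
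$$P\{\|\widehat V_n-V\|_{\mathcal G}>\varepsilon\}\le C\,E[\mathcal N_{1,n}(c\varepsilon,\mathcal G)]\,e^{-c\Psi_n(\varepsilon)}.$$

In contrast with Theorem 2.2 of Mojirsheibani (2007), this bound has no threshold $n_0$, no polynomial factor in $n$, and no kernel-weighted covering numbers. Whenever $n\varepsilon^{d+2}\ge1$ and $\varepsilon\le1$, its exponent is the complete-data exponent $n\varepsilon^2$. Our main result removes the covering number as well, down to the smallest possible $\varepsilon$.

**Theorem 1.2.** *Suppose that (2) holds with $\alpha\ne2$. There is an estimator $\widehat V_n$ such that, for all $P\in\mathcal P(\mathcal G)$, $n\ge2$ and $\varepsilon\ge Cr_n$,*
$$P\{\|\widehat V_n-V\|_{\mathcal G}>\varepsilon\}\le Ce^{-c\Psi_n(\varepsilon)}.$$
*In particular, $E\|\widehat V_n-V\|_{\mathcal G}\le Cr_n$. For $\alpha=2$ the same holds with $r_n\log n$ in place of $r_n$.*

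Neither $r_n$ nor $\Psi_n$ can be improved.

**Theorem 1.3.** *For every $\alpha>0$ there is a countable class $\mathcal G$, independent of $n$ and satisfying (2) for some $M$, such that every estimator, randomized or not, satisfies*
$$\sup_{P\in\mathcal P(\mathcal G)}P\{\|\widehat V_n-V\|_{\mathcal G}>cr_n\}\ge\tfrac17, \tag{3}$$
$$\sup_{P\in\mathcal P(\mathcal G)}P\{\|\widehat V_n-V\|_{\mathcal G}>\varepsilon\}\ge\tfrac14e^{-C\Psi_n(\varepsilon)},\qquad 0<\varepsilon\le c. \tag{4}$$

For $s=\beta=1$, the rate $(\log n/n)^{1/(d+2+\alpha)}$ is thus replaced by $n^{-1/\bar\alpha}+n^{-4/(d+2+\bar\alpha)}$.

One might expect the minimax rate to be the slower of the complete-data rate and the rate for a single mean. This is false whenever $\alpha>2$, $s>0$ and $d>\alpha s+2\beta(\alpha-1)$. For instance, if $s=\beta=1$, $\alpha=3$ and $d=10$, those two rates are $n^{-1/3}$ and $n^{-2/7}$, whereas $r_n\asymp n^{-4/15}$.

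The Borel–Cantelli lemma also gives strong rates. If $\alpha>2$ and $s>0$, the error in Theorem 1.2 is almost surely $O(r_n)$. For all $\alpha\ne2$ it is almost surely $O(r_n\sqrt{\log n})$.

**Remark 1.1.** Optimality refers to the worst class satisfying (2), and particular classes may be easier. At $\alpha=2$ a factor $\log n$ separates our bounds. The estimators are not the kernel imputation estimators. They use $\mathcal G$ and the constants in (F), (Q) and (V), but not $\varepsilon$. No claim of computational efficiency is made.

**Remark 1.2.** We assume that suprema over $\mathcal G$ are measurable and that data-based covers can be selected measurably. Both hold when $\mathcal G$ is countable.

## 2. Higher-order estimators and chaining

We first construct an estimator of a single mean whose error decreases with the size of $g$. We then apply it to the links of a chain of approximations to $g$, with a different bandwidth at each level of the chain.

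Several ingredients come from earlier work. Polynomial expansion about a pilot estimate is used by Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Discarding products of several high-resolution terms is an idea of Robins et al. (2008, 2017), and separate samples for separate factors appear in Newey and Robins (2018). Truncation as a route to exponential tails is familiar from Catoni (2012). Bartl and Mendelson (2025) chain scalar mean estimators for complete data. The rate $r_n$ comes from the way the bias (10) depends on the size of $g$, and from the resulting choice of bandwidths.

Throughout, let
$$\theta=\frac{2\gamma}{d+2\gamma},\qquad \theta_0=\frac{2\beta}{d+2\beta},\qquad \eta_n(t)=\sqrt{t/n}+(\sqrt t/n)^{\theta}.$$

For dyadic $h\in\{1,\frac12,\frac14,\dots\}$, divide $[0,1]^d$ into cubes of side $h$. Let $K^h$ be the orthogonal projection in $L_2[0,1]^d$ onto the functions that are polynomials of degree at most $s\vee\beta$ on each cube. Scaling and Taylor's theorem give
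$$|K^h(x,x')|\le Ch^{-d}I\{x,x'\text{ lie in the same cube}\},\qquad \|u-K^hu\|_\infty\le Ch^a, \tag{5}$$
for $u\in\Sigma(a,2L)$ and $0\le a\le s\vee\beta$. In particular, $K^h$ is bounded on $L_1$ and $L_\infty$, uniformly in $h$. It acts on finite signed measures through its kernel. We identify a function with the measure having that density.

Let $\mathcal D_\ell$ consist of the first $\ell=\lceil n/2\rceil$ observations. The pilot $\tilde q(x)$ is the point of $[\kappa,L]$ nearest to $\ell^{-1}\sum_{i\le\ell}\delta_iK^h(x,X_i)$, where $h$ is the largest dyadic number not exceeding $\ell^{-1/(2(s\vee\beta)+d)}$. We replace (1) by the linear functional
$$\widetilde V(g)=\int\frac{f\phi_g}{q}\Big\{1-\Big(1-\frac q{\tilde q}\Big)^4\Big\}=\sum_{r=2}^5\int\omega_r\,u_1\cdots u_r. \tag{6}$$
Here $u_1=\phi_g$, $u_2=f$, $u_3=u_4=u_5=q$, and the functions $\omega_r=(-1)^r\binom4{r-1}\tilde q^{\,1-r}$ are bounded by $C$. Lemma 4.1 controls the cost of this replacement.

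Put $\nu=(n-\ell)/10\ge n/30$. From the observations after $\mathcal D_\ell$, take five consecutive blocks $I_1,\dots,I_5$ whose sizes are independent Poisson$(\nu)$ variables. If the data run out, set all estimators to zero. By Chernoff's bound this has probability at most $e^{-(n-\ell)/6}\le e^{-n/18}$. We analyze the construction on an infinite iid sequence and add this probability at the end. The blocks are then independent Poisson processes, independent of $\mathcal D_\ell$.

Define random measures by
$$\mu_k(B)=\frac1\nu\sum_{i\in I_k}W_{k,i}\,I\{X_i\in B\},$$
where $W_{1,i}=\delta_ig(Z_i)$, $W_{2,i}=1$, and $W_{k,i}=\delta_i$ for $k\ge3$. The mean of $\mu_k$ has density $u_k$.

Let $h_0$ be the largest dyadic number not exceeding $n^{-1/d}$. For dyadic $\lambda$ with $h_0\le\lambda^2\le1$, set
$$h_1=\lambda h_0,\qquad h=h_2=\lambda^2h_0.$$
Write $K_j=K^{h_j}$ for $j=0,1,2$. Let $K_3$ be the identity, $K_{-1}=0$, and $\Delta_j=K_j-K_{j-1}$. Define
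$$\Lambda_r=\Big\{(j_1,\dots,j_r)\in\{0,1,2,3\}^r:\ \sum_kj_k-\max_kj_k\le2\Big\}.$$
This set is closed under lowering coordinates. For each cube $A$ of side $h_0$, put
$$S_A(g)=\sum_{r=2}^5\sum_{j\in\Lambda_r}\int_A\omega_r\prod_{k=1}^r\Delta_{j_k}\mu_k .$$
At most one coordinate of $j\in\Lambda_r$ equals 3. All other factors are bounded functions, so the products are well defined.

Given $\sigma>0$ and $t\ge1$, let
$$h_*=\max\{(\sigma\sqrt t/n)^{2/(d+2\gamma)},\ (\sqrt t/n)^{2/(d+2\beta)}\}.$$
If $h_*>h_0$, take $\lambda=1$. Otherwise take the smallest dyadic $\lambda$ with $\lambda^2h_0\ge h_*$. This choice is allowed because $h_*\ge n^{-2/d}\ge h_0^2$. With $[z]_\tau$ denoting the point of $[-\tau,\tau]$ nearest to $z$, define
$$\widehat U_{\sigma,t}(g)=\sum_A[S_A(g)]_\tau,\qquad \tau=\frac{\sigma}{nh^{d/2}\sqrt t}.$$
Its error is described by
$$e_n(\sigma,t)=\sigma\sqrt{t/n}+\min\{(\sigma\sqrt t/n)^\theta,\ \sigma(\sqrt t/n)^{\theta_0}\}. \tag{7}$$

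**Theorem 2.1.** *Assume (F) and (Q). Let $g$ be bounded, with $\phi_g\in\Sigma(s,2L)$ and $E\delta g^2(Z)\le\sigma^2$. Then, for $t\ge1$, the construction on the infinite sequence satisfies*
$$P\{|\widehat U_{\sigma,t}(g)-\widetilde V(g)|>Ce_n(\sigma,t)\mid\mathcal D_\ell\}\le2e^{-t}.$$

Chaining turns this into a bound for any totally bounded class, whatever the growth of its entropy.

**Theorem 2.2.** *Suppose that $H(x)=\log\mathcal N_\infty(x,\mathcal G)$ is finite for all $x>0$, and put*
$$R_n=\min_{0\le J\le n}\Big\{2^{-J}+\sum_{j=1}^Je_n\big(2^{-j},H(2^{-j})\big)\Big\}. \tag{8}$$
*There is an estimator $\widehat V_n$ such that, for all $P\in\mathcal P(\mathcal G)$ and $\varepsilon\ge CR_n$,*
$$P\{\|\widehat V_n-V\|_{\mathcal G}>\varepsilon\}\le Ce^{-c\Psi_n(\varepsilon)}.$$

**Proof of Theorem 2.1.** All expectations are conditional on $\mathcal D_\ell$.

*1. Bias.* The operators $\Delta_0,\dots,\Delta_3$ sum to the identity. By (6) and the independence of the blocks,
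$$\widetilde V(g)-\sum_AES_A(g)=\sum_{r=2}^5\sum_{j\notin\Lambda_r}\int\omega_r\prod_{k=1}^r\Delta_{j_k}u_k. \tag{9}$$
Put $h_{-1}=1$, $a_2=\beta$, and $a_k=s\vee\beta$ for $k\ge3$. By (5), $\|\Delta_iu_k\|_\infty\le Ch_{i-1}^{a_k}$ for $k\ge2$. Moreover,
$$\|\Delta_iu_1\|_1\le CBh_{i-1}^{a_1}$$
holds both for $(B,a_1)=(1,s)$ and for $(B,a_1)=(\sigma,0)$, the latter because $\|\phi_g\|_1\le\sigma$.

Fix either choice and let $a=a_1+\beta$. Any two of $a_1,\dots,a_5$ have sum at least $a$. Hence any three have sum at least $3a/2$, and any four have sum at least $2a$. An index $j\notin\Lambda_r$ falls into one of three cases.

- Two coordinates equal 3. Its term in (9) is then at most $CBh^a$ in absolute value.
- Two coordinates are at least 2 and a third is positive. The bound is $CB\lambda^ah_0^{3a/2}\le CBh^a$, since $h_0^{1/2}\le\lambda$.
- Four coordinates are positive. The bound is $CBh_0^{2a}\le CBh^a$.

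Using the better choice of $(B,a_1)$, we obtain
$$\Big|\widetilde V(g)-\sum_AES_A(g)\Big|\le Ch^\beta\min(\sigma,h^s). \tag{10}$$

*2. Second moments.* We claim that
$$\sum_AES_A^2(g)\le\frac{C\sigma^2}{n^2h^d}. \tag{11}$$
Expanding the differences writes $S_A$ as a bounded number of terms $\pm\int_A\omega_r\prod_kK_{j_k}\mu_k$ with $j\in\Lambda_r$. For $i\le2$, let $A_i(x)$ be the cube of side $h_i$ containing $x$. By (5),
$$|K_i\mu_k(x)|\le Ch_i^{-d}|\mu_k|(A_i(x)).$$
These bounds are constant on cubes of side $h_2$. So if $j_k=3$, averaging $|\mu_k|$ over those cubes does not change the resulting integral. It therefore suffices to consider
$$T_A=\int_A\prod_{k=1}^rT_k(x)\,dx,\qquad T_k(x)=h_{j_k}^{-d}|\mu_k|(A_{j_k}(x)),$$
where $j\in\Lambda_r$ and all $j_k\le2$.

Let $v(x)$ be the average of $f(\cdot)E[\delta g^2(Z)\mid X=\cdot\,]$ over $A_{j_1}(x)$, so that $\int v\le\sigma^2$. We have $\nu h_i^d\ge c\lambda^{id}$. The formulas for the mean and variance of a Poisson sum, together with the Cauchy–Schwarz inequality, give
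$$ET_1(x)\le\sqrt{Lv(x)},\qquad \operatorname{Var}T_1(x)\le Cv(x)\lambda^{-dj_1}.$$
Likewise $ET_k(x)\le L$ and $\operatorname{Var}T_k(x)\le C\lambda^{-dj_k}$ for $k\ge2$. Different blocks, and disjoint cubes within a block, are independent. Using $2\sqrt{v(x)v(x')}\le v(x)+v(x')$ and symmetry, we get
$$ET_A^2\le C\int_Av(x)\int_A\prod_{k=1}^r\big(1+\lambda^{-dj_k}I\{x'\in A_{j_k}(x)\}\big)\,dx'\,dx.$$

Expand the product. Since the cubes are nested, a nonempty set $F$ of factors contributes
$$h_0^d\,\lambda^{-d(\sum_{k\in F}j_k-\max_{k\in F}j_k)}\le h_0^d\lambda^{-2d}$$
to the inner integral. The empty set contributes $h_0^d$. Now $h_0^d\lambda^{-2d}=h_0^{2d}h^{-d}\le n^{-2}h^{-d}$, and summation over $A$ proves (11).

*3. Truncation.* The variables $S_A$ are independent, since each uses only the Poisson points with $X_i\in A$. By (11) and the inequality $|z-[z]_\tau|\le z^2/\tau$, truncation changes the mean of their sum by at most $C\sigma\sqrt t/(nh^{d/2})$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ the truncated sum is within $C\{\sigma\sqrt t/(nh^{d/2})+\tau t\}$ of its mean. On this event,
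$$|\widehat U_{\sigma,t}(g)-\widetilde V(g)|\le C\Big\{h^\beta\min(\sigma,h^s)+\frac{\sigma\sqrt t}{nh^{d/2}}\Big\}.$$

The first term in braces increases with $h$ and the second decreases. At $h_*$ both equal the minimum in (7). If $h_*\le h_0$, then $h_*\le h\le4h_*$ and the result follows. If $h_*>h_0$, then $h=h_0$. The second term is then the larger, and it is at most $C\sigma\sqrt{t/n}$. □

**Proof of Theorem 2.2.**

*1. The chain.* Let $\Pi_0g=0$. For $1\le j\le J$, let $\Pi_j:\mathcal G\to\mathcal G$ take at most $e^{H_j}$ values, where $0\le H_1\le\dots\le H_J$. These maps may depend on $\mathcal D_\ell$. Put $\sigma_j=2^{2-j}$ and suppose that, with $\mathcal D_\ell$ held fixed,
$$E\delta(\Pi_jg-\Pi_{j-1}g)^2(Z)\le\sigma_j^2\qquad\text{for all }g\in\mathcal G,\ j\le J. \tag{12}$$
For $t\ge1$ define
$$\widehat W(g)=\sum_{j=1}^J\widehat U_{\sigma_j,\,t+j+2H_j}(\Pi_jg-\Pi_{j-1}g).$$

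There are at most $e^{2H_j}$ links at level $j$, and Theorem 2.1 applies to each by (V) and (12). The conditional probability that any of these bounds fails is at most $\sum_j2e^{-t-j}\le2e^{-t}$.

The function $e_n(\sigma,\cdot)$ is increasing and concave and vanishes at zero, so it is subadditive. Since $t+j\le2jt$,
$$e_n(\sigma_j,t+j+2H_j)\le C(2^{-j}\sqrt j)^\theta\eta_n(t)+Ce_n(2^{-j},H_j).$$
The values of $\widetilde V$ on the links add up to $\widetilde V(\Pi_Jg)$. Thus, with conditional probability at least $1-2e^{-t}$,
$$\sup_{g\in\mathcal G}|\widehat W(g)-\widetilde V(\Pi_Jg)|\le C\Big\{\eta_n(t)+\sum_{j=1}^Je_n(2^{-j},H_j)\Big\}. \tag{13}$$

*2. Choice of the parameters.* For $0<\varepsilon\le1$, let $t=c_0\Psi_n(\varepsilon)$ with a small constant $c_0\le1/18$. Then
$$\eta_n(t)\le2c_0^{\theta/2}\varepsilon,\qquad e^{-n/18}\le e^{-t}. \tag{14}$$
Let $J$ attain (8), and let $\Pi_jg$ be a nearest point in a minimal sup-norm $2^{-j}$-cover. Then (12) holds, and $|V(g)-V(\Pi_Jg)|\le2^{-J}$.

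If $t\ge1$, then (13), (14) and Lemma 4.1 show that $\|\widehat W-V\|_{\mathcal G}\le CR_n+\varepsilon/2$, except with probability $4e^{-t}$. This includes the event that the data run out. If $t<1$, then $4e^{-t}>1$ and any estimator has this property.

Hence, for each $\varepsilon\in[2CR_n,1]$, we have an estimator whose error exceeds $\varepsilon$ with probability at most $4e^{-c_0\Psi_n(\varepsilon)}$. Apply Lemma 4.2, with $G=4$ on this range and $G=\infty$ below it. □

## 3. Applications to distribution functions and least-squares regression

### 3.1. Distribution functions

For classes of Vapnik–Chervonenkis type, the covering number in Theorem 1.1 can be dropped for every $\varepsilon$.

**Theorem 3.1.** *Suppose that, for some $M\ge1$, every probability measure $Q$ and every $0<x\le1$, the class $\mathcal G$ has an $L_1(Q)$ cover of radius $x$ by at most $(M/x)^M$ of its members. Then there is an estimator such that, for all $P\in\mathcal P(\mathcal G)$, $n\ge2$ and $\varepsilon>0$,*
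$$P\{\|\widehat V_n-V\|_{\mathcal G}>\varepsilon\}\le Ce^{-c\Psi_n(\varepsilon)}.$$

The indicators $I\{Y\le y\}$, $y\in\mathbb R^p$, form such a class, with $M$ depending on $p$. In the problem of Cheng and Chu (1996), the distribution function $F$ of $Y$ can therefore be estimated so that
$$P\Big\{\sup_y|\widehat F_n(y)-F(y)|>\varepsilon\Big\}\le C\exp\big(-c\min\{n\varepsilon^2,n^2\varepsilon^{2+d/\gamma}\}\big).$$

The exponent is optimal here too. The proof of (4) uses only the parameter $E\operatorname{sgn}(Y)=1-2F(0)$. Its laws satisfy (V) for all functions of $y$ alone that are bounded by one.

### 3.2. Least-squares regression with missing covariates

Write $X=(X_0,X')$, where $X_0\in[0,1]$ is the response and $(X',Y)$ is the covariate vector. Let $\mathcal F$ be a class of $[0,1]$-valued functions of the covariates, and put
$$g_\psi(Z)=(\psi(X',Y)-X_0)^2,\qquad\mathcal G=\{g_\psi:\psi\in\mathcal F\}.$$
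If $\mathcal F$ satisfies (2), so does $\mathcal G$ with a larger $M$, because $\|g_\psi-g_{\psi'}\|_\infty\le2\|\psi-\psi'\|_\infty$. Let $\psi_n$ minimize $\widehat V_n(g_\psi)$ to within $1/n$, where $\widehat V_n$ is the estimator of Theorem 1.2. Write $\psi^*$ for the regression function and $\|\cdot\|_P$ for the $L_2$ norm under the law of the covariates.

**Theorem 3.2.** *If $\mathcal F$ satisfies (2) with $\alpha\ne2$, then for all $P\in\mathcal P(\mathcal G)$ and $\varepsilon\ge Cr_n$,*
$$P\Big\{\|\psi_n-\psi^*\|_P^2-\inf_{\psi\in\mathcal F}\|\psi-\psi^*\|_P^2>\varepsilon\Big\}\le Ce^{-c\Psi_n(\varepsilon)}.$$

Indeed, the difference in braces equals $V(g_{\psi_n})-\inf_\psi V(g_\psi)$, which is at most $2\|\widehat V_n-V\|_{\mathcal G}+1/n$. We do not claim that this rate is optimal for regression.

## 4. Proofs of the remaining results

We use four lemmas, whose proofs close the section.

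**Lemma 4.1.** *Under (F) and (Q), for $t\ge1$,*
$$P\Big\{\sup_{\|g\|_\infty\le1}|\widetilde V(g)-V(g)|>C\eta_n(t)\Big\}\le e^{-t}.$$

The second lemma adapts the interval intersection device of Devroye et al. (2016).

**Lemma 4.2.** *Let $0<c_0\le1$ and let $G:(0,1]\to[1,\infty]$ be nonincreasing. Suppose that estimators $\widehat V^{\varepsilon}$, $0<\varepsilon\le1$, satisfy*
$$P\{\|\widehat V^\varepsilon-V\|_{\mathcal G}>\varepsilon\}\le G(\varepsilon)e^{-c_0\Psi_n(\varepsilon)}.$$
*They can be combined, without knowledge of $G$, into one $[-1,1]$-valued estimator $\widehat V$ such that*
$$P\{\|\widehat V-V\|_{\mathcal G}>\varepsilon\}\le3G(\varepsilon/4)e^{-c_0\Psi_n(\varepsilon/4)},\qquad 0<\varepsilon<2.$$

The error of $\widehat V$ never exceeds 2, and $\Psi_n(\varepsilon/4)\ge c\Psi_n(\varepsilon)$. So the lemma gives bounds of the form stated in our theorems.

**Lemma 4.3.** *Let $D=\sup_{g,g'\in\mathcal G}\big|E\delta|g-g'|(Z)-\|g-g'\|_{1,\ell}\big|$. For $x>0$,*
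$$P\{D>x\}\le6E[\mathcal N_{1,n}(x/32,\mathcal G)]e^{-\ell x^2/1024}.$$
*Under the hypothesis of Theorem 3.1, also $P\{D>x\}\le Ce^{-cnx^2}$.*

The last lemma concerns mixtures of the kind used by Robins et al. (2009), with a separate unknown sign in each of many regions. Fix a nonzero $C^\infty$ function $\varphi$ with compact support in $(0,1)^d$, $|\varphi|\le1$ and $\int\varphi=0$. Let $k_j=2^{jd}$, and let $h\le2^{-j}$ be dyadic. For signs $\xi_B$ indexed by the cubes $B$ of side $h$, with lower corners $x_B$, set
$$\varphi_\xi(x)=\sum_B\xi_B\,\varphi((x-x_B)/h).$$
Regard $\vartheta\in\{-1,1\}^{k_j}$ as a function that is constant on the cubes of side $2^{-j}$. For $0\le a,b\le1/4$, define a missing at random law $P_{\vartheta,\xi}$, with real $Y$, by
$$f=1+b\varphi_\xi,\quad \pi=\frac1{2f},\quad |Y|=2^{-j},\quad E[\operatorname{sgn}Y\mid X]=a\,\vartheta(X)\varphi_\xi(X). \tag{15}$$
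Let $Q_\vartheta$ be the law of the $n$ observations, averaged over uniformly distributed $\xi$.

**Lemma 4.4.** *If $\vartheta$ and $\vartheta'$ differ in one coordinate, the Kullback–Leibler divergence satisfies*
$$\mathrm{KL}(Q_\vartheta,Q_{\vartheta'})\le512\,e^{8nh^d}\,n^2h^da^2b^2/k_j.$$

**Proof of Theorem 1.1.** Fix $\varepsilon\le1$. Put $x=\kappa\varepsilon/(4L)$ and $t=c_0\Psi_n(\varepsilon)$. We may assume $t\ge1$, since the bound below is otherwise trivial.

Let $\Pi g$ be a nearest point in a minimal $x$-cover for $\|\cdot\|_{1,\ell}$. This cover depends only on $\mathcal D_\ell$. It has at most $\mathcal N_{1,n}(x/2,\mathcal G)$ elements, because $\|\cdot\|_{1,\ell}\le2\|\cdot\|_{1,n}$. Since $\pi\ge\kappa/L$, on the event $\{D\le x\}$ we have
$$|V(g)-V(\Pi g)|\le(L/\kappa)(x+D)\le\varepsilon/2. \tag{16}$$

Set $\widehat V^\varepsilon(g)=\widehat U_{1,t}(\Pi g)$. Apply Theorem 2.1 to each element of the cover, noting that $e_n(1,t)\le\eta_n(t)$. Together with Lemmas 4.1 and 4.3, (14) and (16), this gives, for small $c_0$,
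$$P\{\|\widehat V^\varepsilon-V\|_{\mathcal G}>\varepsilon\}\le10E[\mathcal N_{1,n}(x/32,\mathcal G)]e^{-t}.$$
Lemma 4.2 completes the proof. □

**Proof of Theorem 1.2.** We bound (8) by taking $J=\lceil(\log_2n)/\bar\alpha\rceil$.

Suppose first that $\alpha\le2$. Then $r_n=\eta_n(1)$ and
$$e_n(2^{-j},M2^{j\alpha})\le C2^{-j\theta(1-\alpha/2)}r_n.$$
Hence $R_n\le Cr_n$ if $\alpha<2$, and $R_n\le Cr_n\log n$ if $\alpha=2$.

Now let $\alpha>2$. The first summand of (7) contributes at most $Cn^{-1/2}2^{J(\alpha/2-1)}\le Cn^{-1/\alpha}$ to (8). Put
$$\bar h=n^{-2/(d+2\beta+\alpha s)},\qquad \zeta=1-\alpha\theta_0/2.$$
At $x=2^{-j}$, the second summand is at most a constant times
$$\min\{(x^{1-\alpha/2}/n)^\theta,\ x^\zeta n^{-\theta_0}\}=\bar h^\gamma\min\{(\bar h^s/x)^{\theta(\alpha/2-1)},\ (x/\bar h^s)^\zeta\}.$$
If $\zeta>0$, these terms decay geometrically on both sides of $x=\bar h^s$, so their sum is at most $C\bar h^\gamma$. If $\zeta\le0$, each term with $j\le J$ is at most $Cn^{-1/\alpha-\theta_0/2}$, so their sum is at most $Cn^{-1/\alpha}$. In both cases $R_n\le C(n^{-1/\alpha}+\bar h^\gamma)=Cr_n$.

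Theorem 2.2 now gives the tail bound. The bound on the mean follows from $\int_0^\infty e^{-c\Psi_n(\varepsilon)}d\varepsilon\le C\eta_n(1)\le Cr_n$. □

**Proof of Theorem 1.3.** We take $Y$ real. If $p>1$, set its other coordinates to zero.

*1. The class.* For $j\ge0$, put $w_j=k_j^{-1/\alpha}$ and $\mathcal Y_j=\{k_j+1,\dots,2k_j\}$. The sets $\mathcal Y_j$ are disjoint. Let $\mathcal G$ consist of the functions
$$g_{j,\vartheta}(x,y)=w_j\,\vartheta(x)\operatorname{sgn}(y)I\{|y|=2^{-j}\},$$
$$\bar g_{j,\vartheta}(x,y)=w_j\,\vartheta(|y|)\operatorname{sgn}(y)I\{|y|\in\mathcal Y_j\},$$
for $j\ge0$ and $\vartheta\in\{-1,1\}^{k_j}$. In the second formula $\vartheta$ is indexed by $\mathcal Y_j$.

Let $0<u\le1$. One ball of radius $u$ covers all members with $w_j\le u/2$. The others have $k_j<(2/u)^\alpha$, so there are at most $2^{(2/u)^\alpha+2}$ of them. Thus (2) holds.

*2. Two families of laws.* Write $\langle\vartheta,\vartheta'\rangle=k_j^{-1}\sum_i\vartheta_i\vartheta'_i$.

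Family I is (15) with $b=c_1h^\beta$ and $a=c_1h^s/w_j$, where we require $h^s\le w_j$. Choose $c_1\le1/4$ so small that $c_1h^\beta\varphi_\xi\in\Sigma(\beta,1)$ and $c_1h^s\varphi_\xi\in\Sigma(s,1)$ for all $h$ and $\xi$. Here $q=1/2$, and each $\phi_g$, $g\in\mathcal G$, is zero or has the form $c_1h^s\varphi_{\xi'}/2$. So these laws belong to $\mathcal P(\mathcal G)$. For every $\xi$, under $P_{\vartheta,\xi}$,
$$V(g_{j,\vartheta'})=\Gamma\langle\vartheta,\vartheta'\rangle, \tag{17}$$
with $\Gamma=c_1^2\|\varphi\|_2^2h^\gamma$.

In family II, $f=1$, $\pi=1/2$, and $Y$ is independent of $(X,\delta)$. The variable $|Y|$ is uniform on $\mathcal Y_j$, and $E[\operatorname{sgn}Y\mid |Y|]=a\vartheta(|Y|)$ with $0<a\le1/2$. Every $\phi_g$ is constant, so these laws also belong to $\mathcal P(\mathcal G)$. Identity (17) holds for the functions $\bar g_{j,\vartheta'}$, with $\Gamma=aw_j$. Changing one coordinate of $\vartheta$ gives divergence at most $Cna^2/k_j$ between the laws of the sample.

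*3. Proof of (4).* Take $j=0$. In either family, $E\operatorname{sgn}Y=\pm\Gamma$ is the value of $V$ at a member of $\mathcal G$. If $\Gamma>\varepsilon$, an estimate with error at most $\varepsilon$ identifies $\vartheta$. The larger error probability of any test is at least $\frac14e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). It is therefore enough to arrange $\Gamma>\varepsilon$ and $\mathrm{KL}\le C\Psi_n(\varepsilon)$.

If $n\varepsilon^{d/\gamma}\ge1$, use family II with $a=2\varepsilon$. Then $\mathrm{KL}\le Cn\varepsilon^2=C\Psi_n(\varepsilon)$.

Otherwise use family I, with the smallest dyadic $h$ for which $\Gamma>\varepsilon$. This exists when $\varepsilon\le c$, and $h\le C\varepsilon^{1/\gamma}$. Thus $nh^d\le C$, and Lemma 4.4 gives $\mathrm{KL}\le Cn^2h^{d+2\gamma}\le C\Psi_n(\varepsilon)$.

*4. Proof of (3).* For $\alpha\le2$, apply (4) with $\varepsilon=c'r_n$ and $c'$ small. This suffices because $\Psi_n(c'r_n)\le(2c')^2$.

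For $\alpha>2$ we use Assouad's argument. Suppose that, in one of the families, all neighboring sign vectors have divergence at most $1/2$. Let $\hat\vartheta$ maximize $\widehat V_n(g_{j,\vartheta'})$ over $\vartheta'$, with $\bar g$ in place of $g$ for family II. Let $\rho$ be the proportion of coordinates at which $\hat\vartheta$ and $\vartheta$ differ. By (17), $\|\widehat V_n-V\|_{\mathcal G}\ge\Gamma\rho$.

By Pinsker's inequality, neighboring laws are within $1/2$ in total variation. With $\vartheta$ and $\xi$ uniform, each coordinate of $\hat\vartheta$ is therefore wrong with probability at least $1/4$. So $E\rho\ge1/4$, and $\rho>1/8$ with probability at least $1/7$. For some law in the family, the error then exceeds $\Gamma/8$ with probability at least $1/7$.

In family II, take the least $j$ with $k_j\ge n$, and let $a$ be a small constant. The divergence condition holds and $\Gamma\ge cn^{-1/\alpha}$. This proves (3) when $\bar h^\gamma\le n^{-1/\alpha}$, with $\bar h$ as in the preceding proof.

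Suppose finally that $\bar h^\gamma>n^{-1/\alpha}$. Then
$$\bar h^{\alpha s}\ge\bar h^{2\beta+\alpha s}\ge\bar h^{\alpha\gamma}>1/n.$$
Since $n^2\bar h^{d+2\beta+\alpha s}=1$, it follows that $n\bar h^d<1$. Choose a dyadic $h\in(\bar h/2,\bar h]$, and the largest $j$ with $k_j\le\bar h^{-\alpha s}$. We have $k_j<n<h^{-d}$ and $w_j\ge h^s$, so family I is defined. Lemma 4.4, with $a\le c_1$ and $1/k_j\le2^d\bar h^{\alpha s}$, gives
$$\mathrm{KL}\le512e^8\,2^dc_1^4\,n^2\bar h^{d+2\beta+\alpha s}=512e^8\,2^dc_1^4.$$
This is at most $1/2$ for small $c_1$. As $\Gamma\ge c\bar h^\gamma\ge cr_n/2$, the proof is complete. □

**Proof of Theorem 3.1.** Take $\varepsilon$, $x$ and $t\ge1$ as in the proof of Theorem 1.1. Let $J$ be the least integer with $4^{-J}\le x$. Let $\Pi_jg$ be a nearest point in a minimal $4^{-j}$-cover for $\|\cdot\|_{1,\ell}$. We may take $H_j=M\log(M4^j)\le Cj$.

On the event $\{D\le4^{-J}\}$, for $2\le j\le J$,
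$$E\delta(\Pi_jg-\Pi_{j-1}g)^2(Z)\le2(5\cdot4^{-j}+D)\le\sigma_j^2.$$
The case $j=1$ of (12) is trivial. Thus (13) applies, and its right side is at most $C\eta_n(t)$. Inequality (16) holds for $\Pi_J$. By Lemma 4.3, $P\{D>4^{-J}\}\le Ce^{-cn\varepsilon^2}$.

With Lemma 4.1 and (14), we obtain $P\{\|\widehat W-V\|_{\mathcal G}>\varepsilon\}\le Ce^{-t}$ for small $c_0$. Now apply Lemma 4.2. □

**Proof of Lemma 4.1.** Since $|\phi_g|\le q$, the supremum is at most $L\kappa^{-4}T$, where $T=\int|\tilde q-q|^4$. Let $\bar s=s\vee\beta$, and let $h$ be the pilot bandwidth.

Before clipping, the pilot has bias at most $Ch^{\bar s}$ at each point. By (5), its fourth central moment is at most $C\{(\ell h^d)^{-2}+(\ell h^d)^{-3}\}\le Ch^{4\bar s}$. Clipping does not increase the error. As $2\bar s\ge\gamma$,
$$ET\le Cn^{-4\bar s/(2\bar s+d)}\le Cn^{-\theta}.$$

Changing one observation changes $\tilde q$ by at most $C/\ell$ in $L_1$. Since $q$ and $\tilde q$ are bounded by $L$, it also changes $T$ by at most $C/\ell$. The bounded differences inequality gives $P\{T>ET+C\sqrt{t/n}\}\le e^{-t}$. □

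**Proof of Lemma 4.2.** Let $B_0(g)=[-1,1]$. For $1\le i\le n$, let $B_i(g)$ be the closed interval with center $\widehat V^{2^{-i}}(g)$ and radius $2^{-i}$. Define $\widehat V(g)$ as the midpoint of the last nonempty set among $B_0(g)\cap\dots\cap B_i(g)$, $0\le i\le n$.

Given $\varepsilon<2$, choose $k\ge1$ with $\varepsilon/4<2^{-k}\le\varepsilon/2$, and put $z=c_0\Psi_n(2^{-k})$. If $z\le1$, the asserted bound exceeds one. Otherwise $4^k<n$, so $k\le n$.

Suppose that $V(g)\in B_i(g)$ for all $g$ and all $i\le k$. Then $\widehat V(g)\in B_k(g)$, and the error is at most $\varepsilon$. Since $\Psi_n(2u)\ge4\Psi_n(u)$, this supposition fails with probability at most
$$G(2^{-k})\sum_{i\ge0}e^{-4^iz}\le2G(\varepsilon/4)e^{-z}.\qquad\square$$

**Proof of Lemma 4.3.** The functions $\delta|g-g'|$ take values in $[0,2]$, so their variances are at most one. We may assume $\ell x^2\ge8$. Symmetrization (Pollard, 1984, Section II.3) bounds $P\{D>x\}$ by four times the probability that the supremum of the absolute Rademacher averages exceeds $x/4$.

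Given the data, these functions have an empirical $L_1$ cover of radius $x/8$ and size $N^2$, where $N=\mathcal N_{1,\ell}(x/16,\mathcal G)\le\mathcal N_{1,n}(x/32,\mathcal G)$. By Hoeffding's inequality, the conditional probability is at most
$$\min\{1,2N^2e^{-\ell x^2/512}\}\le\sqrt2\,Ne^{-\ell x^2/1024}.$$
Taking expectations proves the first assertion.

Under the hypothesis of Theorem 3.1, the same functions have polynomial uniform $L_2$ covering numbers. The uniform entropy bound (van der Vaart and Wellner, 1996, Theorem 2.14.1) then gives $ED\le C\ell^{-1/2}$. The bounded differences inequality gives the second assertion. □

**Proof of Lemma 4.4.** Each cube of side $h$ has probability $h^d$ under every law (15). Condition on the cubes in which the observations fall. Under $Q_\vartheta$, the observations in different cubes are then independent. Only $h^{-d}/k_j$ cubes are affected by the change in $\vartheta$.

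Consider an affected cube $B$ containing $N$ observations. Relative to the law with $a=b=0$, their density is
$$\frac12\sum_{\xi_B=\pm1}\prod_{i=1}^N(1+\xi_Bz_i)=\sum_{|F|\text{ even}}\ \prod_{i\in F}z_i,$$
where $F$ ranges over subsets of $\{1,\dots,N\}$ and
$$z_i=\{2b(1-\delta_i)+a\,\delta_i\,\vartheta(X_i)\operatorname{sgn}Y_i\}\,\varphi((X_i-x_B)/h).$$
Since $|z_i|\le1/2$, this density is at least $2^{-N}$.

A product changes with $\vartheta$ only if $F$ contains an odd number of complete cases. As $|F|$ is even, it then contains an incomplete case too, so the product is at most $2ab$ in absolute value. The two densities therefore differ by at most $4\cdot2^Nab\,I\{N\ge2\}$. Their chi-square divergence, and hence their Kullback–Leibler divergence, is at most $16\cdot8^Na^2b^2I\{N\ge2\}$.

Finally, $N$ is binomial with parameters $n$ and $h^d$, so
$$E[8^NI\{N\ge2\}]\le\sum_{i\ge2}\frac{(8nh^d)^i}{i!}\le32(nh^d)^2e^{8nh^d}.$$
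Summation over the affected cubes proves the lemma. □
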